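\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of the Limits of Momentum\\ under Cyclic Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum is a common remedy for data heterogeneity in federated learning. Zaccone, Karimireddy and Masone showed that it does not remove the dependence on heterogeneity when clients participate cyclically, and gave rates for constant and polynomially decreasing step-sizes. We give a short, self-contained proof of these rates. For non-summable decreasing step-sizes, an integrating factor makes the heavy-ball recursion telescope, and one scalar identity yields both the upper and the lower bounds. For summable step-sizes, the iterates converge to an analytic function of the parameters. The proof covers every initial step-size and every momentum factor. This includes exceptional values at which the original one-dimensional example fails, which we handle with three rescaled copies of that example.
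\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server minimizes an average of client objectives while hearing from only some of the clients at each round. When the objectives differ, each update is biased towards the active clients. Heavy-ball momentum \cite{polyak} averages gradients across rounds, so one may hope that methods such as \textsc{FedAvgM} \cite{hsu} and \textsc{FedCM} \cite{xu} cancel this bias.

Zaccone, Karimireddy and Masone \cite{zkm} showed that they do not. Their main theorem gives the error under cyclic participation and step-size $\eta/t^\alpha$, in the three regimes $\alpha<1$, $\alpha=1$ and $\alpha>1$. Its proof diagonalizes the limit of a time-varying linear system and estimates the resulting products and sums in seven auxiliary lemmas, under the condition $\mu\eta<2^\alpha$, where $\mu$ is the strong convexity constant. The two transformed coordinates remain coupled. They are treated by assuming an asymptotic form for one of them and checking that it is self-consistent.

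Here we work directly with the scalar recursion. We multiply it by the integrating factor of the corresponding gradient flow, and sum.

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove both theorems of \cite{zkm} without transition matrices, product estimates or an ansatz. No result of \cite{zkm} is used.
\item For decreasing step-sizes, a single pair of objectives gives two-sided bounds at every large $t$, for all $\eta>0$ and all momentum factors $\beta\in[0,1)$.
\item We show that the one-dimensional example of \cite{zkm} has the stated rates outside an exceptional set of parameters, and that this set is not empty.
\end{itemize}

\section{Related Works}

Without momentum, cyclic participation is Incremental Gradient Descent (IGD). Luo \cite{luo} studied it on two quadratics of equal curvature. G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{gop} obtained its rates for $\alpha\le1$ from Chung's lemma \cite{chung}, with lower bounds from the same example. Jentzen and von Wurstemberger \cite{jentzen} distinguish slowly and fast decaying step-sizes for SGD.

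With momentum, the rates below and the one-dimensional construction are those of \cite{zkm}, and we know of no other proof of them. Our tools are classical. Telescoping $\theta^t-\beta\theta^{t-1}$ is standard for heavy-ball \cite{ghadimi,sebbouh}, and was recently used to bound averaged gradients in online learning \cite{romano}. Our identity is a weighted version of it, an instance of Lagrange's identity for difference equations. The dimension count in Lemma~\ref{lem:summable} is of the kind used by Sontag \cite{sontag} for parameter identification, and we prove the case we need.

\section{The Effect of Heterogeneity on Momentum}

\subsection{Preliminaries}

\paragraph{Notation}
For sequences indexed by $t$, the symbols $\mathcal O$, $\Omega$ and $\Theta$ denote bounds valid for all large $t$. Their constants may depend on $\alpha$, $\beta$ and the product $\mu\eta$, but not otherwise on $G$ or $\mu$. We write $u_t\sim v_t$ when $u_t/v_t\to1$.

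\paragraph{Setting}
Two clients hold objectives $f_1,f_2:\mathbb R^n\to\mathbb R$, and $\theta^*$ minimizes $f=(f_1+f_2)/2$. The objective of the client active at round $t$ is $f^t$. As in the theorems of \cite{zkm}, this client takes one full-batch local step, and $\theta^1=\theta^0$.

\paragraph{Federated Methods with Momentum}
Let $\gamma_t$ and $\gamma_l$ be the server and local step-sizes, and let $m^t=\theta^{t-1}-\theta^{t-2}$. In \textsc{FedAvgM}, the client moves by $\Delta=-\gamma_l\nabla f^t(\theta^{t-1})$ and the server by $(1-\beta)\gamma_t\Delta+\beta m^t$. In \textsc{FedCM}, the client moves by $\Delta=-(1-\beta)\gamma_l\nabla f^t(\theta^{t-1})+\beta m^t/\gamma_t$ and the server by $\gamma_t\Delta$. With $\eta_t=\gamma_t\gamma_l$, both methods read
\begin{equation}\label{eq:hb}
\theta^t=\theta^{t-1}+\beta(\theta^{t-1}-\theta^{t-2})-(1-\beta)\eta_t\nabla f^t(\theta^{t-1}),\qquad t\ge2.
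\end{equation}

\subsection{Assumptions}

For two clients, the assumptions of \cite{zkm} are the following.

\begin{assumption}[Strong Convexity]\label{as:sc}
Both $f_1$ and $f_2$ are $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Bounded Gradient Dissimilarity]\label{as:bgd}
For all $\theta$, $\frac12\sum_{i=1}^2\|\nabla f_i(\theta)-\nabla f(\theta)\|\le G$.
\end{assumption}

\begin{assumption}[Cyclic Participation]\label{as:cyc}
$f^t=f_1$ for odd $t$, and $f^t=f_2$ for even $t$.
\end{assumption}

\subsection{Learning Problem Construction}

Given $\lambda_1=1$ and $\lambda_2,\dots,\lambda_n>1$, let
\begin{equation}\label{eq:problem}
f_{1,2}(\theta)=\frac\mu2\sum_{j=1}^n\lambda_j\theta_j^2\pm\frac G{\sqrt n}\sum_{j=1}^n\theta_j .
\end{equation}
These functions satisfy Assumptions~\ref{as:sc} and~\ref{as:bgd}, and $\theta^*=0$. The example of \cite{zkm} is the case $n=1$.

\begin{lemma}[Reduction to a scalar recursion]\label{lem:scalar}
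Under Assumption~\ref{as:cyc}, each rescaled coordinate $x_t^{(j)}=\sqrt n\,\mu\lambda_j\theta^t_j/G$ solves
\begin{equation}\label{eq:rec}
x_t-(1+\beta)x_{t-1}+\beta x_{t-2}=(1-\beta)a_t\big((-1)^t-x_{t-1}\big),\qquad t\ge2,
\end{equation}
with $a_t=\lambda_j\mu\eta_t$. Moreover,
\begin{equation}\label{eq:gap}
f(\theta^t)-f(\theta^*)=\frac{G^2}{2n\mu}\sum_{j=1}^n\frac{(x^{(j)}_t)^2}{\lambda_j}.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $\partial_jf^t(\theta^{t-1})=\frac G{\sqrt n}\big(x^{(j)}_{t-1}-(-1)^t\big)$ into \eqref{eq:hb}, and use $f(\theta)=\frac\mu2\sum_j\lambda_j\theta_j^2$.
\end{proof}

\subsection{Convergence under Constant Step-sizes}

With a constant step-size the iterates approach a cycle of period two. The argument is essentially that of \cite{zkm}, and we include it for completeness.

\begin{theorem}[{\cite[Thm.~III.5]{zkm}}]\label{thm:const}
Consider \eqref{eq:problem} with $n=1$ under Assumption~\ref{as:cyc}. Let $\beta\in[0,1)$ and $\eta_t=\frac h\mu\frac{1+\beta}{1-\beta}$ with $0<h<2$. From any initialization, \textsc{FedAvgM} and \textsc{FedCM} satisfy
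\[
\lim_{t\to\infty}\big(f(\theta^t)-f(\theta^*)\big)=\frac{G^2}{2\mu}\Big(\frac h{2-h}\Big)^2 .
\]
In particular, the choice $h=\Theta(1/T)$ gives asymptotic error $\Theta\big(G^2/(\mu T^2)\big)$.
\end{theorem}

\begin{proof}
The sequence $(-1)^th/(2-h)$ solves \eqref{eq:rec}. Its difference from $x_t$ solves the homogeneous recursion, whose characteristic polynomial is $z^2-(1+\beta)(1-h)z+\beta$. Non-real roots have modulus $\sqrt\beta<1$. A real root with $|z|\ge1$ would give $1+\beta\le|z|+\beta/|z|=(1+\beta)|1-h|$, which is false. Hence the difference tends to zero, and \eqref{eq:gap} gives the limit.
\end{proof}

\subsection{Convergence under Decreasing Step-sizes}

We now state the main theorem, with its quantifiers made explicit.

\begin{theorem}[{\cite[Thm.~III.6]{zkm}}]\label{thm:main}
Let $G,\mu,\alpha>0$. There are $f_1,f_2$ satisfying Assumptions~\ref{as:sc} and~\ref{as:bgd} with the following property. For every $\eta>0$ and every $\beta\in[0,1)$, the iterates of \textsc{FedAvgM} and \textsc{FedCM} under Assumption~\ref{as:cyc}, with $\eta_t=\eta/t^\alpha$ and $\theta^0=\theta^*$, satisfy
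\[
f(\theta^t)-f(\theta^*)=
\begin{cases}
\Theta\big(G^2/(\mu t^{2\alpha})\big)&\text{if }0<\alpha<1,\\[2pt]
\Theta\big(G^2/(\mu t^{2\min(\mu\eta,1)})\big)&\text{if }\alpha=1,\\[2pt]
\Theta\big(G^2/\mu\big)&\text{if }\alpha>1.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch]
Write $a_t=a/t^\alpha$, and let $K$ solve $K'(t)=a_tK(t)$. Multiplying \eqref{eq:rec} by $K(t)$ and summing gives
\[
K(t)x_t=\beta K(t+1)x_{t-1}+(1-\beta)\sum_{s=2}^t(-1)^sK'(s)+R_t ,
\]
where the remainder $R_t$ comes from the gaps between $K$ and its tangent lines. For $\alpha\le1$ this gives $x_t=\mathcal O(a_t+1/K(t))$. The lower bounds depend on the shape of $K$, as described next. The complete proof is in the Appendix.
\end{proof}

\paragraph{Slowly-decreasing step-sizes}
For $\alpha<1$, $K$ is eventually convex and $K'\to\infty$. The alternating sum is then asymptotic to half of its last term, and $R_t$ is negligible. The iterates oscillate with amplitude proportional to the current step-size.

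\paragraph{Fast-decreasing step-sizes}
For $\alpha=1$ we have $K(t)=t^a$, so the threshold $a=1$ separates convex from concave $K$. If $a>1$, the previous argument applies. If $a<1$, every term on the right is nonnegative and the alternating sum is bounded away from zero. Thus $x_t=\Omega(t^{-a})$.

\paragraph{Overly fast-decreasing step-sizes}
For $\alpha>1$ the step-sizes are summable and no weight is needed. The iterates converge to an analytic function of $(a,\beta)$ whose zeros in $a$ are isolated. With $n=3$ and generic curvatures, the three limits never vanish together.

\subsection{Exceptional Step-sizes in One Dimension}

This subsection is not needed for the proof. It explains why we take $n=3$ rather than $n=1$, where $a=\mu\eta$.

First let $\alpha=a=1$. Then $K(t)=t$ and $R_t=0$, so
\[
tx_t=\beta(t+1)x_{t-1}+(1-\beta)\mathbf 1\{t\text{ even}\}.
\]
For $\beta>0$ this gives $tx_t\ge\beta(1-\beta)$ for $t\ge2$, as required. For $\beta=0$, however, \emph{every odd iterate is exactly optimal}.

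Next let $\alpha=3$ and $\beta=0$. At $a=27$ we have $a_3=1$, so $x_t\to\sum_{s\ge3}(-1)^sp_s$ with $p_s=a_s\prod_{k>s}(1-a_k)>0$. This limit is negative, because $p_{s+1}/p_s=s^3/((s+1)^3-27)<1$. By the proof of Lemma~\ref{lem:summable}, the limit is continuous in $a$ and positive for small $a$. Hence for some $a\in(0,27)$ the iterates \emph{converge to the optimum}, although the step-sizes are summable.

By Lemmas~\ref{lem:rates} and~\ref{lem:summable}, these are the only kinds of exception. For $\alpha\le1$, the choice $n=1$ works unless $(\alpha,\mu\eta,\beta)=(1,1,0)$. For each $\alpha>1$ and each $\beta$, it works outside a discrete set of values of $\mu\eta$.

\section{Conclusions}

Under cyclic participation and non-summable polynomial step-sizes, the distance of heavy-ball to the optimum of \eqref{eq:problem} is governed by two quantities: the current step-size, and the contraction $1/K(t)$ of the gradient flow. One summation exposes both. Neither involves $\beta$, which explains why momentum changes the constants in Theorem~\ref{thm:main} but not the rates or the dependence on $G$.

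\appendices
\section{Deferred Proofs}

Throughout, $x_t$ solves \eqref{eq:rec} with $x_0=x_1=0$ and $a_t=a/t^\alpha$. Unless stated otherwise, $a>0$ and $\beta\in[0,1)$. We use two textbook facts about sequences.

\begin{itemize}
\item[(F1)] Let $u_t=\rho_tu_{t-1}+v_t$ with $\rho_t\to\rho\in(-1,1)$. If $v_t$ is bounded, so is $u_t$. If $v_t\to v$, then $u_t\to v/(1-\rho)$. (Unrolling gives $\limsup|u_t|\le\limsup|v_t|/(1-|\rho|)$. For the second claim, apply this to $u_t-v/(1-\rho)$.)
\item[(F2)] (Stolz--Ces\`aro.) If $B_k$ is eventually strictly increasing, $B_k\to\infty$, and $(A_k-A_{k-1})/(B_k-B_{k-1})\to L$, then $A_k/B_k\to L$.
\end{itemize}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Non-summable step-sizes]\label{lem:rates}
Let $0<\alpha\le1$, and let $K(t)=\exp\big(\int_1^ta s^{-\alpha}\,ds\big)$ for real $t\ge1$.
\begin{itemize}
\item[(a)] $x_t=\mathcal O(r_t)$, where $r_t=a_t+1/K(t)$.
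\item[(b)] If $\alpha<1$ or $a>1$, then $x_t\sim\frac{1-\beta}{2(1+\beta)}(-1)^ta_t$.
\item[(c)] If $\alpha=1$ and $a<1$, then $x_t\ge(1-\beta)\,a\,(2^{a-1}-3^{a-1})\,t^{-a}$ for all $t\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $y_t=K(t)x_t-\beta K(t+1)x_{t-1}$. Since $K'(t)=a_tK(t)$, multiplying \eqref{eq:rec} by $K(t)$ gives
\[
y_t-y_{t-1}=(1-\beta)(-1)^tK'(t)+d_tx_{t-1},
\]
where
\[
d_t=\big[K(t)-K'(t)-K(t-1)\big]+\beta\big[K(t)+K'(t)-K(t+1)\big].
\]
Summing from $y_1=0$, we obtain
\begin{equation}\label{eq:key}
K(t)x_t=\beta K(t+1)x_{t-1}+(1-\beta)S_t+R_t,\qquad
S_t=\sum_{s=2}^t(-1)^sK'(s),\quad R_t=\sum_{s=2}^td_sx_{s-1}.
\end{equation}
The two brackets in $d_t$ are the tangent line of $K$ at $t$ minus $K$ itself, evaluated at $t-1$ and at $t+1$. Hence $|d_t|\le\int_{t-1}^{t+1}|K''|$, and $d_t\ge0$ if $K$ is concave. Note also that $r_t\to0$, and that the ratio of consecutive terms tends to $1$ for each of $a_t$, $K(t)$, $K'(t)$ and $r_t$.

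\smallskip\noindent\textbf{(a) Upper bound.}
The function $K''(t)=(1-\alpha t^{\alpha-1}/a)\,a_t^2K(t)$ changes sign at most once, so $V_t:=\int_1^{t+1}|K''|=\mathcal O(1+K'(t))$. Pairing consecutive terms gives $|S_t|\le V_t+K'(t)$, and we have $\sum_{s=2}^t|d_s|\le2V_t$. Therefore
\begin{equation}\label{eq:var}
|S_t|+\sum_{s=2}^t|d_s|=\mathcal O\big(1+K'(t)\big)=\mathcal O\big(r_tK(t)\big).
\end{equation}
Let $M_t=\max\{1,|x_1|,\dots,|x_{t-1}|\}$. Dividing \eqref{eq:key} by $K(t)$ gives
\[
x_t=(\beta+o(1))\,x_{t-1}+\mathcal O(r_t)\,M_t .
\]
Since $\beta<1$ and $r_t\to0$, we get $|x_t|\le M_t$ for all large $t$, so $M_t$ is eventually constant. Then $x_t/r_t=(\beta+o(1))\,x_{t-1}/r_{t-1}+\mathcal O(1)$, and $x_t/r_t$ is bounded by (F1).

\smallskip\noindent\textbf{(b) Convex case.}
Here $K'(t)\to\infty$, and the factor $1-\alpha t^{\alpha-1}/a$ in $K''$ has a positive limit. So $K''$ is eventually positive, and $K''(t-h)\sim K''(t)$ uniformly for $0\le h\le2$. By the mean value theorem,
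\[
\frac{(-1)^t(S_t-S_{t-2})}{K'(t)-K'(t-2)}=\frac{K'(t)-K'(t-1)}{K'(t)-K'(t-2)}\longrightarrow\frac12 .
\]
Applying (F2) to even and to odd $t$ gives $(-1)^tS_t/K'(t)\to1/2$.

Next, splitting $R_t$ at a fixed index $N$ and using \eqref{eq:var} gives $\limsup_t|R_t|/K'(t)\le C\sup_{s\ge N}|x_s|$, with $C$ independent of $N$. Since $x_s\to0$ by (a), we have $R_t=o(K'(t))$.

Now divide \eqref{eq:key} by $(-1)^tK'(t)$. For $u_t=(-1)^tx_t/a_t$, this gives
\[
u_t=-(\beta+o(1))\,u_{t-1}+\frac{1-\beta}2+o(1),
\]
and (F1) proves the claim.

\smallskip\noindent\textbf{(c) Concave case.}
Here $K(t)=t^a$ is concave, so $d_s\ge0$. Since $K'$ is positive and strictly decreasing, $S_t\ge K'(2)-K'(3)>0$. Induction in \eqref{eq:key} shows that every $x_t$ is nonnegative. Dropping the nonnegative terms leaves $t^ax_t\ge(1-\beta)\big(K'(2)-K'(3)\big)$.
\end{proof}

\begin{lemma}[Summable step-sizes]\label{lem:summable}
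Let $\alpha>1$. Then $x_t$ converges to a finite limit $\ell(a,\beta)$. Moreover, there are $\lambda_2,\lambda_3>1$, depending only on $\alpha$, such that $\ell(a,\beta)$, $\ell(\lambda_2a,\beta)$ and $\ell(\lambda_3a,\beta)$ have no common zero with $a>0$ and $\beta\in[0,1)$.
\end{lemma}

\begin{proof}
\textbf{Convergence.}
Allow complex $a$ and $\beta$ with $|\beta|<1$, and put $g_s=a_s\big((-1)^s-x_{s-1}\big)$, a polynomial in $(a,\beta)$. Unrolling \eqref{eq:rec} gives $x_t=\sum_{s=2}^t(1-\beta^{t-s+1})g_s$. Hence, by induction,
\[
1+|x_t|\le1+\sum_{s=2}^t2|a_s|\,(1+|x_{s-1}|)\le\prod_{s=2}^t(1+2|a_s|)\le\exp\Big(2|a|\sum_{s\ge2}s^{-\alpha}\Big).
\]
So $\ell:=\sum_{s\ge2}g_s$ converges absolutely, and uniformly for bounded $a$. Thus $\ell$ is analytic in $(a,\beta)$, and $x_t\to\ell$ by dominated convergence. At $a=0$ all $x_s$ vanish, so
\[
\partial_a\ell(0,\beta)=\sum_{s\ge2}(-1)^ss^{-\alpha}>0 .
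\]
For each $\beta$, the entire function $\ell(\cdot,\beta)$ is therefore not identically zero, and its zeros are isolated and of finite order.

\smallskip\noindent\textbf{Choice of curvatures.}
Restrict to real $a>0$ and $|\beta|<1$. Every zero of $\ell$ lies in one of the sets $\{\partial_a^{m-1}\ell=0,\ \partial_a^m\ell\ne0\}$, $m\ge1$. By the implicit function theorem, each of these sets is locally a smooth graph over $\beta$. So countably many smooth graphs $a=\varphi_i(\beta)>0$ cover all the zeros. If $\ell$ vanishes at $(a,\beta)$, $(\lambda_2a,\beta)$ and $(\lambda_3a,\beta)$, then for some $i,j,k$,
\[
(\lambda_2,\lambda_3)=\Big(\frac{\varphi_j(\beta)}{\varphi_i(\beta)},\frac{\varphi_k(\beta)}{\varphi_i(\beta)}\Big).
\]
These points lie on countably many smooth curves, which have total area zero. Any point of $(1,2)^2$ off these curves has the required property.
\end{proof}

\subsection{Proof of the Main Theorem}

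\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take \eqref{eq:problem} with $n=3$. If $\alpha\le1$, let $\lambda_2=\lambda_3=2$. If $\alpha>1$, take $\lambda_2,\lambda_3$ from Lemma~\ref{lem:summable}. Neither choice depends on $\eta$ or $\beta$. By Lemma~\ref{lem:scalar}, $x^{(j)}_t$ is the sequence $x_t$ with $a=\lambda_j\mu\eta$, and the error is $\Theta(G^2X_t^2/\mu)$, where $X_t=\max_j|x_t^{(j)}|$.

\smallskip\noindent\textbf{Case $0<\alpha<1$.}
Lemma~\ref{lem:rates}(b) applies to every coordinate, so $X_t=\Theta(t^{-\alpha})$.

\smallskip\noindent\textbf{Case $\alpha=1$.}
Here $r_t=a/t+t^{-a}$ with $a\ge\mu\eta$, so Lemma~\ref{lem:rates}(a) gives $X_t=\mathcal O(t^{-\min(\mu\eta,1)})$. If $\mu\eta<1$, part (c) for the first coordinate gives $X_t=\Omega(t^{-\mu\eta})$. If $\mu\eta\ge1$, the second coordinate has $a=2\mu\eta>1$, and part (b) gives $X_t=\Omega(1/t)$.

\smallskip\noindent\textbf{Case $\alpha>1$.}
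By Lemma~\ref{lem:summable}, $X_t\to\max_j|\ell(\lambda_j\mu\eta,\beta)|>0$, so $X_t=\Theta(1)$.
\end{proof}

\end{document}
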